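\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}
\title[Large Deviations for Isoperimetry via Heat Flow]
{A Heat Flow Proof of the Large Deviations Principle for Isoperimetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(\M,\nu)$ be a complete connected weighted Riemannian manifold of total
mass one with nonnegative Bakry--\'Emery--Ricci curvature. L.~Yu showed that
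the isoperimetric profile of $(\M^n,\nu^{\otimes n})$ at exponentially small
volumes is asymptotically determined by the optimal nonlinear log-Sobolev
inequality for $\nu$. Yu's original proof and its later simplification both
rest on the existence and regularity of isoperimetric minimizers, the concavity
of the profile, and the Heintze--Karcher inequality. We give a short proof that
needs none of these. For the lower bound, we run the heat flow $u$ from a small
multiple of the indicator of an arbitrary set, and insert the single function
$u/\sqrt{\ln(1/u)}$ into the log-Sobolev inequality. The upper bound follows
from the coarea formula and the central limit theorem. When log-Sobolev
extremizers exist, we also prove that their conditional typical sets are
asymptotically optimal, as the tolerance tends to zero outside a Lebesgue-null
set.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

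The isoperimetric problem asks how small the boundary of a set of prescribed
measure can be. On a product of many copies of one space an exact answer is
rarely available. For sets of exponentially small measure, however, Yu
\cite{Yu25} found the answer to first order: it is given by the tradeoff between
entropy and Fisher information on a single factor. The purpose of this paper is
to give a simpler proof of that theorem. We keep the notation of \cite{Yu25}.

Let $(\M,g)$ be a smooth complete connected Riemannian manifold without
boundary, of positive dimension, with distance $d$. Let
$\nu=e^{-V}\mathrm{vol}$, with $V\in C^2(\M)$, be a probability measure. We give
$\M^n$ the measure $\nu_n=\nu^{\otimes n}$ and the Riemannian product distance
$d_n$. For a Borel set $A\subseteq\M^n$, let $A^r$ be the union of the closed
balls of radius $r$ centered in $A$. The boundary measure and the isoperimetric
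profile are
\[
\nu_n^+(A):=\liminf_{r\downarrow0}\frac{\nu_n(A^r)-\nu_n(A)}{r},
\qquad
I_n(a):=\inf_{A:\,\nu_n(A)=a}\nu_n^+(A).
\]
For $\alpha\ge0$, let $\underline\Lambda(\alpha)$ and $\overline\Lambda(\alpha)$
be the lower and upper limits of
\[
\frac{I_n(e^{-n\alpha})}{e^{-n\alpha}\sqrt n}
\]
as $n\to\infty$. When they agree, their value is written $\Lambda(\alpha)$.

\subsection{Main Results}

Two conditions appear in the statements.

\begin{condition}[Nonnegative Bakry--\'Emery--Ricci Curvature]\label{cond:CD}
$\mathrm{Ric}_g+\mathrm{Hess}_gV\ge0$.
\end{condition}

\begin{condition}[Exponential Integrability]\label{cond:int}
There are $x_0\in\M$ and $c>0$ with $\int e^{c\,d(x,x_0)^2}\dd\nu(x)<\infty$.
\end{condition}

The relative entropy and Fisher information of a probability measure
$\mu=\rho\nu$ are
\[
D(\mu\|\nu):=\int\rho\ln\rho\dd\nu,\qquad
I(\mu\|\nu):=\int\frac{|\nabla\rho|^2}{\rho}\dd\nu=4\int|\nabla\sqrt\rho|^2\dd\nu,
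\]
with $I(\mu\|\nu)=\infty$ unless $\sqrt\rho\in W^{1,2}(\nu)$. By a \emph{triple}
$(\lambda,\mu_1,\mu_2)$ we mean a weight $\lambda\in[0,1]$ and two absolutely
continuous probability measures on $\M$ with finite second moments. Its mean
entropy and mean Fisher information are
\[
\bar D:=\lambda D(\mu_1\|\nu)+(1-\lambda)D(\mu_2\|\nu),\qquad
\bar I:=\lambda I(\mu_1\|\nu)+(1-\lambda)I(\mu_2\|\nu).
\]
A measure carrying weight zero is ignored throughout.

\begin{defn}
For $\alpha\ge0$, let
\begin{equation}\label{eq:Theta}
\breve\Theta(\alpha):=\inf\{\bar I:\ (\lambda,\mu_1,\mu_2)
\text{ is a triple with }\bar D\ge\alpha\}.
\end{equation}
\end{defn}

This is the lower convex envelope of the least Fisher information compatible
with entropy at least $\alpha$. Thus $I(\mu\|\nu)\ge\breve\Theta(D(\mu\|\nu))$ is
the optimal \emph{nonlinear log-Sobolev inequality} for $\nu$. The function
$\breve\Theta$ is finite, convex and non-decreasing, and $\breve\Theta(0)=0$. In
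particular, it is continuous.

\begin{defn}\label{def:typical}
Given a triple, let $\mu^{(n)}$ be the product of $\lfloor n\lambda\rfloor$
copies of $\mu_1$ and $n-\lfloor n\lambda\rfloor$ copies of $\mu_2$, and write
$\mu^{(n)}=e^{F_n}\nu_n$. The \emph{conditional typical set} with tolerance
$\epsilon>0$ is
\[
A_{n,\epsilon}:=\{F_n\ge D(\mu^{(n)}\|\nu_n)-n\epsilon\}.
\]
\end{defn}

\begin{thm}[Large Deviations Principle for Isoperimetry \cite{Yu25,Yu26}]
\label{thm:main}
Assume Condition \ref{cond:CD}, and let $\alpha\ge0$.
\begin{enumerate}
\item The limit $\Lambda(\alpha)$ exists, and
$\Lambda(\alpha)=\sqrt{\breve\Theta(\alpha)}$.
\item If Condition \ref{cond:int} fails, then
$\Lambda(\alpha)=\breve\Theta(\alpha)=0$.
\item Suppose that a triple attains the infimum in \eqref{eq:Theta}. Then its
densities have continuous versions, which we use to define $A_{n,\epsilon}$.
These sets attain $\Lambda(\alpha)$ when $n\to\infty$ and then $\epsilon\to0$,
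in the following sense: for some Lebesgue-null set $\mathcal N$,
\[
\lim_{\substack{\epsilon\downarrow0\\ \epsilon\notin\mathcal N}}
\limsup_{n\to\infty}
\left(\Big|\frac1n\ln\frac1{\nu_n(A_{n,\epsilon})}-\alpha\Big|
+\Big|\frac{\nu_n^+(A_{n,\epsilon})}{\nu_n(A_{n,\epsilon})\sqrt n}
-\Lambda(\alpha)\Big|\right)=0.
\]
\end{enumerate}
\end{thm}

\begin{rem}
In \cite[Theorem 1]{Yu25}, Statement 1 carries an extra hypothesis, such as a
lower bound on $\mathrm{Ric}_g$, when $\nu$ has Gaussian-like tails. That
hypothesis was removed in \cite[Theorem 1.4]{Yu26}, and we do not need it either.
\end{rem}

\begin{rem}\label{rem:typical}
Statement 3 is our precise form of the assertion in \cite[Theorem 1]{Yu25} that
a sequence of conditional typical sets attains the limit. Any sequence of
tolerances tending to zero outside $\mathcal N$ will do; we claim nothing for
$\epsilon\in\mathcal N$. The argument of \cite{Yu25} shows that \emph{some}
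superlevel set of a smooth product density has small boundary, as does Lemma
\ref{lem:level} below. It does not treat a fixed tolerance, and \cite{Yu26} does
not return to this assertion.
\end{rem}

The lower bound in Statement 1 comes from an inequality valid for every $n$.

\begin{thm}[Finite-Dimensional Bound]\label{thm:finite}
Assume Condition \ref{cond:CD}. For all $n\ge1$, all $R\ge1$, and every Borel
set $A\subseteq\M^n$ of measure $a>0$,
\[
\nu_n^+(A)\ge\frac{a}{(1+1/R)^2}
\sqrt{n\,\breve\Theta\Big(\frac1n\Big(\ln\frac1a-2(R+1)^4\Big)_+\Big)}.
\]
\end{thm}

An inequality of this form, with a smaller additive constant, is
\cite[Theorem 1.1]{Yu26}. Our contribution is the proof.

\subsection{Related Works}

\begin{itemize}\item\textbf{Proofs through Isoperimetric Minimizers}\end{itemize}
The proof in \cite{Yu25} passes from the log-Sobolev inequality to a transport
inequality, then to isoperimetry with thick boundaries, and finally to the
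profile. The last step uses the growth estimate
\begin{equation}\label{eq:growth}
\nu_n(A^r)\le ae^{hr},\qquad h=I_n(a)/a,
\end{equation}
for an isoperimetric minimizer $A$ of measure $a$. The simplest earlier proof
that we know is Yu's second one \cite{Yu26}. It bypasses transport by testing
the log-Sobolev inequality on a density proportional to
$e^{-(1+2\delta)h\,d_n(\cdot,A)}$, whose entropy is controlled by
\eqref{eq:growth}. The plan of converting a set into one test density is
therefore already in \cite[Lemma 2.1]{Yu26}.

The depth of that proof lies in \eqref{eq:growth}, whose analogue for general
sets is false. As in E.~Milman's work \cite{Mil10}, it requires the existence and
partial regularity of minimizers \cite{Mor03}, the concavity of $I_n$ to bound
their mean curvature, and a Heintze--Karcher inequality that allows singular
boundaries \cite{Mor05}. Concavity is used again for the upper bound, which
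\cite{Yu26} takes from \cite{Yu25}. We remove these tools from both bounds. A
proof of the small-volume lower bound by Bobkov's method is announced in
\cite[Section 1.2]{Yu26b}; that announcement concerns the linear log-Sobolev
constant rather than $\breve\Theta$.

\begin{itemize}\item\textbf{Semigroup Methods}\end{itemize}
The use of heat flow to deduce isoperimetry from a log-Sobolev inequality is due
to Ledoux \cite{Led94}. De Ponti and Mondino \cite{DM21} refined his method to
sharpen Buser's inequality. Those arguments estimate the heat that remains in
the set, and \cite[Section 1.3]{Yu25} explains why this seems insufficient for
Theorem \ref{thm:main}. We follow the quantity $\int u\sqrt{\ln(1/u)}$ instead.
Our bound on it is an elementary variant of the inequality
$\int I_{\mathrm G}(P_t\mathbf 1_A)\dd\nu_n\le\sqrt{2t}\,\nu_n^+(A)$ of Bakry and
Ledoux \cite{BL96}, where $P_t$ is the heat semigroup and $I_{\mathrm G}$ is the
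Gaussian profile. We derive it from Hamilton's gradient estimate \cite{Ham93}.
The step that we have not seen elsewhere is the choice of the test function
$u/\sqrt{\ln(1/u)}$, which turns these estimates into the sharp constant.

\subsection{Proof Idea and Paper Organization}

Let $h=\nu_n^+(A)/\nu_n(A)$, and let $u$ be the heat flow started from a small
multiple of $\mathbf 1_A$. Put $b=\int u$ and $v=\sqrt{\ln(1/u)}$. Nonnegative
curvature gives $\int|\nabla u|\le hb$ and $|\nabla u|\le uv/\sqrt t$, and so
\[
\int\frac{|\nabla u|^2}{uv}\le\frac{hb}{\sqrt t}.
\]
Up to factors close to one, the left side has two meanings. First, it is twice
the time derivative of $\int uv$. Hence $\int uv$ is at most about $hb\sqrt t$
for large $t$, and by Cauchy--Schwarz $\int u/v$ is at least about
$b/(h\sqrt t)$. Second, it is the Fisher information of $u/v$ before
normalization. On normalizing, the powers of $t$ cancel and leave $h^2$.

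Section \ref{sec:heat} carries out this computation, and Section \ref{sec:lower}
deduces the lower bound. Section \ref{sec:upper} proves the upper bound. Together
they prove Statement 1, using only the gradient bound \eqref{eq:BE}, the
subadditivity of entropy, the coarea formula for smooth functions, and the
classical limit theorems. Appendix A derives Statement 2 from Theorem
\ref{thm:finite}. Appendix B proves Statement 3. It needs some further standard
tools, because the level is fixed and the extremizers need not be compactly
supported. It has no counterpart in the earlier proofs (see Remark
\ref{rem:typical}), and nothing else depends on it.

\section{From Sets to Densities}\label{sec:heat}

In this section Condition \ref{cond:CD} holds, and integrals are taken against
$\nu_n$ unless another measure is shown. Let
$L=\Delta-\nabla V_n\cdot\nabla$, where $V_n(\bx)=\sum_iV(x_i)$. Let
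$P_t=e^{tL}$ be the associated symmetric Markov semigroup on $L^2(\nu_n)$.
Condition \ref{cond:CD} passes to products, and we use it in its standard
semigroup form
\begin{equation}\label{eq:BE}
|\nabla P_tf|\le P_t|\nabla f|\quad\text{a.e., for all }f\in W^{1,2}(\nu_n),\ t\ge0.
\end{equation}
See \cite[Section 3.2]{BGL14}, or \cite[Corollary 3.5]{Sav14} for a version that
covers $V\in C^2$. We apply $P_t$ to Lipschitz functions with values in a compact
subinterval of $(0,1)$. This class is preserved by $P_t$, so the chain rule and
integration by parts below are justified in $L^2(\nu_n)$.

We first recall Hamilton's estimate, with its usual semigroup proof.

\begin{lem}[Hamilton's Gradient Estimate]\label{lem:Ham}
For $f$ in this class and $t>0$, the function $u_t=P_tf$ satisfies
$|\nabla u_t|\le u_t\sqrt{\ln(1/u_t)/t}$ a.e.
\end{lem}

\begin{proof}
Differentiating $s\mapsto P_s(u_{t-s}\ln u_{t-s})$ against a test function gives
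\[
P_t(f\ln f)-u_t\ln u_t=\int_0^tP_s\Big(\frac{|\nabla u_{t-s}|^2}{u_{t-s}}\Big)\dd s.
\]
By Cauchy--Schwarz and \eqref{eq:BE}, the integrand is at least
$(P_s|\nabla u_{t-s}|)^2/u_t\ge|\nabla u_t|^2/u_t$. Since $f\ln f\le0$, the claim
follows.
\end{proof}

\begin{thm}[From Sets to Densities]\label{thm:key}
Let $A\subseteq\M^n$ be a Borel set of measure $a>0$ with $\nu_n^+(A)<ha$, where
$h<\infty$, and let $R\ge1$. There is a probability measure $\mu$, whose density
is Lipschitz and bounded away from $0$ and $\infty$, such that
\[
I(\mu\|\nu_n)\le\Big(1+\frac1R\Big)^4h^2,\qquad
D(\mu\|\nu_n)\ge\ln\frac1a-2(R+1)^4.
\]
\end{thm}

\begin{proof}
\emph{Step 1: Initial data.} For small $r>0$, let
\[
f:=\max\big\{r,\ e^{-R^2}(1-d_n(\cdot,A)/r)\big\},\qquad b:=\int f\ge e^{-R^2}a.
\]
Then $\int|\nabla f|\le e^{-R^2}(\nu_n(A^r)-a)/r$. Since $\nu_n^+(A)$ is finite,
the closure of $A$ has measure $a$, so $f\to e^{-R^2}\mathbf 1_A$ a.e.\ as
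$r\downarrow0$. We can therefore fix $r<e^{-R^2}$ such that
\[
b\le a,\qquad\int|\nabla f|\le hb,\qquad\int f\sqrt{\ln(1/f)}\le2Rb.
\]

\emph{Step 2: Heat flow.} Put $u=P_tf$ and $v=\sqrt{\ln(1/u)}$, so that
$\int u=b$ and $v\ge R$. Lemma \ref{lem:Ham} and \eqref{eq:BE} give
\begin{equation}\label{eq:J}
\int\frac{|\nabla u|^2}{uv}\le\frac1{\sqrt t}\int|\nabla u|\le\frac{hb}{\sqrt t}.
\end{equation}
Regarding $v$ as a function of $u$, we have
\begin{equation}\label{eq:calc}
(uv)''=-\frac1{2uv}\Big(1+\frac1{2v^2}\Big),\qquad
\Big(\frac uv\Big)'=\frac1v\Big(1+\frac1{2v^2}\Big).
\end{equation}
The common factor is at most $\kappa:=1+1/(2R^2)$. By the first identity and
\eqref{eq:J},
\[
\frac{\mathrm d}{\mathrm dt}\int uv=-\int(uv)''\,|\nabla u|^2
\le\frac{\kappa hb}{2\sqrt t}.
\]
Integrate up to the time $t$ given by $h\sqrt t=R^2$, which we now fix. This yields
\begin{equation}\label{eq:uv}
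\int uv\le(2R+\kappa R^2)\,b\le(R+1)^2b.
\end{equation}

\emph{Step 3: The density.} Let $Z:=\int u/v$ and $\mu:=\dfrac{u}{Zv}\,\nu_n$. By
Cauchy--Schwarz, $b^2\le Z\int uv$. Together with \eqref{eq:uv} and $v\ge1$, this
gives
\[
\frac b{(R+1)^2}\le Z\le b\le a.
\]
By the second identity in \eqref{eq:calc} and by \eqref{eq:J},
\[
I(\mu\|\nu_n)\le\frac{\kappa^2}Z\int\frac{|\nabla u|^2}{uv}
\le\kappa^2\,\frac{(R+1)^2}b\cdot\frac{h^2b}{R^2}\le\Big(1+\frac1R\Big)^4h^2.
\]
Finally, $\ln(u/v)=-v^2-\ln v\ge-2v^2$, and so
\[
D(\mu\|\nu_n)\ge\ln\frac1Z-\frac2Z\int uv\ge\ln\frac1a-2(R+1)^4.\qedhere
\]
\end{proof}

\section{From Log-Sobolev to Isoperimetry}\label{sec:lower}

We need two routine facts. The second is the tensorization property of
Polyanskiy and Samorodnitsky \cite{PS19}.

\begin{lem}[Approximation and Tensorization]\label{lem:tensor}
\leavevmode
\begin{enumerate}
\item If $I(\mu\|\nu)<\infty$, there are probability measures $\pi_k$ with
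densities in $C_c^\infty(\M)$ such that $I(\pi_k\|\nu)\to I(\mu\|\nu)$ and
$\liminf_kD(\pi_k\|\nu)\ge D(\mu\|\nu)$.
\item If a probability measure $\mu$ on $\M^n$ has a Lipschitz density bounded
away from $0$ and $\infty$, then
$I(\mu\|\nu_n)\ge n\breve\Theta(D(\mu\|\nu_n)/n)$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Since $\M$ is complete, $C_c^\infty(\M)$ is dense in $W^{1,2}(\nu)$. Choose
$\varphi_k\in C_c^\infty(\M)$ of unit $L^2$ norm converging to
$\sqrt{\mathrm d\mu/\mathrm d\nu}$ in $W^{1,2}(\nu)$ and a.e. Take
$\pi_k=\varphi_k^2\nu$, and apply Fatou's lemma to the entropy.

(2) By (1) and the continuity of $\breve\Theta$, the case $n=1$ holds without
any moment assumption. Let $\mu^i$ be the conditional law under $\mu$ of the
$i$-th coordinate given the others. Then
\[
I(\mu\|\nu_n)=\sum_{i=1}^n\E_\mu I(\mu^i\|\nu),\qquad
D(\mu\|\nu_n)\le\sum_{i=1}^n\E_\mu D(\mu^i\|\nu),
\]
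by Fubini's theorem and the subadditivity of entropy
\cite[Proposition 5.6]{Led01}, respectively. Apply the case $n=1$ to each
$\mu^i$, and use the convexity and monotonicity of $\breve\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
We may assume $\nu_n^+(A)<\infty$. Apply Lemma \ref{lem:tensor}(2) to the measure
given by Theorem \ref{thm:key}, and let $h\downarrow\nu_n^+(A)/a$.
\end{proof}

Take $a=e^{-n\alpha}$ in Theorem \ref{thm:finite}. Letting $n\to\infty$ and then
$R\to\infty$, we obtain
\begin{equation}\label{eq:lower}
\underline\Lambda(\alpha)\ge\sqrt{\breve\Theta(\alpha)}.
\end{equation}

\section{The Other Direction: From Densities to Sets}\label{sec:upper}

This section uses no curvature assumption. As in the second proof in
\cite[Section 6]{Yu25}, we select a superlevel set of a product density by the
coarea formula. There, the concavity of $I_n$ is used to pass to the prescribed
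volume. Here we control the logarithm of the volume to within $o(\sqrt n)$, and
then correct it with a few spare coordinates.

If a closed domain has compact smooth boundary, the lower limit defining its
boundary measure is a limit, and equals the weighted area of the boundary.

\begin{lem}[From Densities to Sets]\label{lem:level}
Consider a triple with densities in $C_c^\infty(\M)$ and $\bar D>0$. For large
$m$ there are compact smooth domains $B_m\subseteq\M^m$, each a superlevel set
of $F_m$, such that
\[
\ell_m:=\ln\frac1{\nu_m(B_m)}=m\bar D+o(\sqrt m),\qquad
\frac{\nu_m^+(B_m)}{\nu_m(B_m)}\le(1+o(1))\sqrt{m\bar I}.
\]
\end{lem}

\begin{proof}
Write $F=F_m$. Under $\mu^{(m)}$, both $F$ and $|\nabla F|^2$ are sums of
independent variables of two types. Hence $|\nabla F|^2/m\to\bar I$ in $L^1$,
and $(F-m\bar D)/\sqrt m$ converges in law to a centered Gaussian. As $\bar D>0$,
one of the densities is nonconstant. Since it is smooth and $\M$ is connected,
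the Gaussian is nondegenerate and $\bar I>0$.

Fix $\eta>0$, and put $\tau_0=m\bar D$, $\tau_\pm=\tau_0\pm\eta\sqrt m$, and
$W=\{\tau_-<F<\tau_0\}$. Then $\mu^{(m)}(W)$ tends to some $p>0$. By Sard's
theorem almost every $\tau$ is a regular value of $F$, and then $\{F\ge\tau\}$ is
a compact smooth domain. The coarea formula and Fubini's theorem give
\begin{align*}
\int_{\tau_-}^{\tau_0}\nu_m^+\{F\ge\tau\}\,e^\tau\dd\tau
&=\int_W|\nabla F|\dd\mu^{(m)}=(p+o(1))\sqrt{m\bar I},\\
\int_{\tau_-}^{\tau_0}\nu_m\{F\ge\tau\}\,e^\tau\dd\tau
&\ge\int_W(1-e^{\tau_--F})\dd\mu^{(m)}=p+o(1).
\end{align*}
The last equality holds because $\mu^{(m)}\{0<F-\tau_-<m^{1/4}\}\to0$. So some
regular value $\tau\in(\tau_-,\tau_0)$ gives the required bound on the ratio.
Moreover,
\[
e^{-\tau_+}\mu^{(m)}\{\tau_0<F<\tau_+\}\le\nu_m\{F\ge\tau\}\le e^{-\tau_-},
\]
and the probability on the left tends to $p$. Thus
$|\ln\nu_m\{F\ge\tau\}+m\bar D|\le2\eta\sqrt m$ for large $m$. Now let $\eta$
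tend to zero slowly enough with $m$.
\end{proof}

\begin{proof}[Proof of Statement 1 of Theorem \ref{thm:main}]
The case $\alpha=0$ is trivial, since $I_n(1)=0$. Let $\alpha>0$. By Lemma
\ref{lem:tensor}(1) and the continuity of $\breve\Theta$, there are triples with
densities in $C_c^\infty(\M)$, with $\bar D>\alpha$, and with $\bar I$
arbitrarily close to $\breve\Theta(\alpha)$. In view of \eqref{eq:lower}, it
suffices to prove $\overline\Lambda(\alpha)\le\sqrt{\bar I}$ for each of them.

Let $m$ be the largest index with $\ell_m\le n\alpha$. Then
\[
\frac mn\to\frac\alpha{\bar D}<1,\qquad
0\le\delta:=n\alpha-\ell_m<\ell_{m+1}-\ell_m=o(\sqrt n).
\]
Consider the complements $C\subseteq\M$ of small open geodesic balls about a fixed
point. Their measures fill an interval $[e^{-c},1]$ with $c>0$, and they satisfy
$\nu^+(C)\le K\nu(C)$ for a constant $K$. Put $j=\lceil\delta/c\rceil=o(\sqrt n)$,
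and choose $C$ with $\nu(C)^j=e^{-\delta}$. For large $n$ we have $m+j\le n$, and
\[
A:=B_m\times C^{\times j}\times\M^{n-m-j}
\]
has measure exactly $e^{-n\alpha}$. The set $A^r$ lies in the product of the
$r$-enlargements of the factors. The product rule therefore gives
\[
\frac{\nu_n^+(A)}{\nu_n(A)}\le\frac{\nu_m^+(B_m)}{\nu_m(B_m)}+jK
\le\sqrt{n\bar I}+o(\sqrt n).\qedhere
\]
\end{proof}

\section*{Appendix A: Proof of Statement 2 of Theorem \ref{thm:main}}

We show that Condition \ref{cond:int} holds if $\breve\Theta$ is not identically
zero. We may assume that $\M$ is unbounded. By convexity, $\breve\Theta$ grows at
least linearly at infinity. So Theorem \ref{thm:finite} with $n=R=1$ gives $c>0$
such that $\nu^+(A)\ge2ca\sqrt{\ln(1/a)}$ whenever $a=\nu(A)$ is small enough.

Apply this to $A=\{d(\cdot,x_0)\ge r\}$, and call its measure $T(r)$. Since
$\nu^+(A)\le-T'(r)$ for a.e.\ $r$, the non-decreasing function $\sqrt{\ln(1/T)}$
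has derivative at least $c$ at almost every large $r$. Hence
$T(r)\le e^{-c^2(r-r_0)^2}$ for some $r_0$ and all $r\ge r_0$. This implies
Condition \ref{cond:int}. Statement 2 now follows from Statement 1.\qed

\section*{Appendix B: Proof of Statement 3 of Theorem \ref{thm:main}}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

Fix an optimal triple, with densities $\rho_1,\rho_2$, so that
$\bar I=\breve\Theta(\alpha)$. If $\bar I=0$, then the densities equal $1$,
$\alpha=0$, and $A_{n,\epsilon}=\M^n$; there is nothing to prove. So assume
$\bar I>0$, and hence $\alpha>0$. Write $F=F_n$ and $G=e^{F/2}$. Let $\sigma$ be
the Hausdorff measure of codimension one on $\M^n$, weighted by $e^{-V_n}$.

We bound the area of a level set of $F$ by the flux of $\nabla F$ through it,
which the Euler--Lagrange equation determines.

\subsection*{Step 1: The Flux through a Level Set}

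Let $x\mapsto sx+c$ be a supporting line of $\breve\Theta$ at $\alpha$. Then
$c\le0<s$. By Lemma \ref{lem:tensor}(1), $I(\mu\|\nu)\ge sD(\mu\|\nu)+c$ for
every $\mu$. Averaging over the triple gives
$\bar I\ge s\bar D+c\ge s\alpha+c=\bar I$. Hence $\bar D=\alpha$, and each
$\mu_j$ minimizes $I(\cdot\|\nu)-sD(\cdot\|\nu)$.

The first variation shows that $G_j=\sqrt{\rho_j}$ solves
$-4LG_j=(s\ln G_j^2+c)G_j$ on $\M$, weakly against bounded $W^{1,2}$ functions.
The right side is $O(1+G_j^{1+\gamma})$ for every $\gamma>0$. So the usual
bootstrap with interior $L^q$ estimates gives $G_j\in W^{2,q}_{\mathrm{loc}}$ for
all $q<\infty$, and thus $G_j\in C^1$. Summing over the coordinates, we get
\begin{equation}\label{eq:EL}
4\int\langle\nabla G,\nabla\varphi\rangle\dd\nu_n=\int(sF+nc)\,G\varphi\dd\nu_n
\end{equation}
for all bounded $\varphi\in W^{1,2}(\nu_n)$. Take
$\varphi=\int_{-\infty}^F\psi(\tau)\dd\tau$ with $\psi\in C_c(\mathbb R)$
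arbitrary. The coarea formula then yields, for a.e.\ $\tau$,
\begin{equation}\label{eq:flux}
\int_{\{F=\tau\}}|\nabla F|\dd\sigma
=Q_n(\tau):=\frac12\int_{\{F\ge\tau\}}(sF+nc)\,e^{(F-\tau)/2}\dd\nu_n.
\end{equation}

\subsection*{Step 2: From Boundary Measure to Area}

We claim that
\begin{equation}\label{eq:area}
\nu_n^+\{F\ge\tau\}\le\sigma\{F=\tau\}\quad\text{for a.e. }\tau.
\end{equation}
Let $G^*_r(\bx)$ be the maximum of $G$ on the closed ball of radius $r$ about
$\bx$. Then $\{G\ge z\}^r=\{G^*_r\ge z\}$, and $(G^*_r-G)/r\to|\nabla G|$
pointwise. Suppose these quotients are uniformly integrable as $r\downarrow0$.
Then Fatou's lemma, Fubini's theorem and the coarea formula give, for
$0<z_1<z_2$,
\[
\int_{z_1}^{z_2}\nu_n^+\{G\ge z\}\dd z
\le\int_{\{z_1\le G\le z_2\}}|\nabla G|\dd\nu_n
=\int_{z_1}^{z_2}\sigma\{G=z\}\dd z,
\]
and \eqref{eq:area} follows.

Uniform integrability is clear if $\M$ is compact. In general we use a
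time-dependent exponent, as Gross \cite{Gro75} did for hypercontractivity. Put
$w=1+G$ and $p=p(t)=e^{st/2}$, with $t$ so small that $p\le4/3$. By
\eqref{eq:EL}, $-Lw\le\frac s2w\ln w$ weakly. For $0\le\varphi\in C_c^\infty$,
the functions $P_t\varphi$, $|\nabla P_t\varphi|$ and $LP_t\varphi$ are bounded,
and
\[
\frac{\mathrm d}{\mathrm dt}\int w^pP_t\varphi\dd\nu_n
=p\int\Big(\frac s2\,w^p\ln w\;P_t\varphi
-w^{p-1}\langle\nabla w,\nabla P_t\varphi\rangle\Big)\dd\nu_n\ge0.
\]
To see the sign, test the inequality for $w$ with $\min(w,N)^{p-1}P_t\varphi$,
discard the nonnegative term containing $|\nabla w|^2$, and let $N\to\infty$. It
follows that $w\le P_t(w^p)$ a.e.

Under Condition \ref{cond:CD}, Wang's Harnack inequality \cite{Wan97},
\cite[Theorem 5.6.1]{BGL14} states that, for $f\ge0$ and $q>1$,
\[
(P_tf(\by))^q\le P_t(f^q)(\bx)\exp\Big(\frac{q\,d_n(\bx,\by)^2}{4(q-1)t}\Big).
\]
Take $t=r^2$, $q=3/2$ and $f=|\nabla w^p|$. Together with \eqref{eq:BE}, applied
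to truncations of $w^p$, this bounds $|\nabla P_t(w^p)|$ on the ball of radius
$r$ about $\bx$. We obtain
\[
0\le\frac{G^*_r-G}r\le\frac{P_t(w^p)-w}r
+\sqrt e\,\big(P_t|\nabla w^p|^{3/2}\big)^{2/3}.
\]
The first term is nonnegative, and its integral is
$r^{-1}\int(w^p-w)\dd\nu_n=O(r)$. The second is bounded in $L^{3/2}(\nu_n)$ by
H\"older's inequality, since $|\nabla w^p|\le\frac43w^{1/3}|\nabla w|$ and
$w\in W^{1,2}(\nu_n)$. This proves uniform integrability, and hence
\eqref{eq:area}.

\subsection*{Step 3: Asymptotics of the Flux}

We use exponential tilting, as in \cite{BR60}. The level defining
$A_{n,\epsilon}$ is
\[
\tau_n=D(\mu^{(n)}\|\nu_n)-n\epsilon=n(\alpha-\epsilon)+O(1).
\]
Let $\mu_{j,\beta}$ be the probability measure proportional to $\rho_j^\beta\nu$.
The function
\[
\beta\mapsto\lambda\int\ln\rho_1\dd\mu_{1,\beta}
+(1-\lambda)\int\ln\rho_2\dd\mu_{2,\beta}
\]
is continuous and strictly increasing on $(0,1]$, and equals $\alpha$ at $1$. For
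small $\epsilon$ it takes the value $\alpha-\epsilon$ at some $\beta\in(1/2,1)$,
and $\beta\to1$ as $\epsilon\to0$.

Let $\mathbb P$ and $\E$ refer to the product probability measure proportional to
$e^{\beta F}\nu_n$. Under it, $Y=F-\tau_n$ has bounded mean, and $F$ is the sum
of two independent blocks of i.i.d.\ variables of finite variance. At least one
block is nonlattice, since a nonconstant continuous density on $\M$ takes a whole
interval of values.

Stone's local limit theorem \cite{Sto65} states the following. If $S_m$ is a sum
of $m$ centered i.i.d.\ nonlattice variables of variance one, and $\phi$ is the
standard normal density, then for each bounded interval $J$,
\[
\sqrt m\,\mathbb P\{S_m\in x+J\}-|J|\,\phi(x/\sqrt m)\to0
\quad\text{uniformly in }x.
\]
Apply this to a nonlattice block, conditionally on the other block, and use the
central limit theorem for the latter. We find a constant $K>0$ such that
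$\sqrt n\,\mathbb P\{Y\in J\}\to K|J|$ for each bounded interval $J$. Also,
$\sqrt n\,\mathbb P\{Y\in[x,x+1]\}$ is bounded in $n$ and $x$. Thus, for
$\gamma>0$,
\[
\sqrt n\,\E[e^{-\gamma Y};Y\ge0]\to K/\gamma,\qquad
\sqrt n\,\E[Ye^{-\gamma Y};Y\ge0]=O(1).
\]
Since $sF+nc=n(\bar I-s\epsilon)+sY+O(1)$, we conclude that
\begin{equation}\label{eq:ratio}
\frac{Q_n(\tau_n)}{n\,\nu_n(A_{n,\epsilon})}
=\frac{\E[(sF+nc)e^{-(\beta-1/2)Y};Y\ge0]}{2n\,\E[e^{-\beta Y};Y\ge0]}
\longrightarrow\frac{\beta(\bar I-s\epsilon)}{2\beta-1}.
\end{equation}

\subsection*{Step 4: Final Bound}

By the law of large numbers, $\mu^{(n)}\{\tau_n\le F\le\tau_n+2n\epsilon\}\to1$.
So for large $n$,
\begin{equation}\label{eq:vol}
\tfrac12e^{-\tau_n-2n\epsilon}\le\nu_n(A_{n,\epsilon})\le e^{-\tau_n}.
\end{equation}
This proves the assertion about the volume. With Theorem \ref{thm:finite}, it
also gives
\[
\liminf_{n\to\infty}\frac{\nu_n^+(A_{n,\epsilon})}{\nu_n(A_{n,\epsilon})\sqrt n}
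\ge\sqrt{\breve\Theta(\alpha-\epsilon)}.
\]

For the opposite bound, fix $\delta\in(0,1)$ and let
$E_n=\{|\nabla F|<(1-\delta)\sqrt{n\bar I}\}$. Under $\mu^{(n)}$, the variable
$|\nabla F|^2$ is a sum of independent nonnegative terms of two types, with total
mean $n\bar I+O(1)$. Chernoff's bound for the lower tail gives $\gamma>0$ such
that $\mu^{(n)}(E_n)\le e^{-4\gamma n}$ for large $n$. By the coarea formula,
\[
\int_{\mathbb R}e^\tau\sigma(\{F=\tau\}\cap E_n)\dd\tau
=\int_{E_n}|\nabla F|\dd\mu^{(n)}\le\sqrt{n\bar I}\,\mu^{(n)}(E_n).
\]
Hence $\sum_ne^{3\gamma n+\tau_n}\sigma(\{F=\tau_n\}\cap E_n)$ is an integrable
function of $\epsilon$, and so is finite a.e. Comparing with \eqref{eq:vol}, we get
\[
\sigma(\{F=\tau_n\}\cap E_n)=o(\nu_n(A_{n,\epsilon}))
\quad\text{for a.e. }\epsilon\in(0,\gamma).
\]

For a.e.\ $\epsilon$, both \eqref{eq:flux} and \eqref{eq:area} hold at
$\tau=\tau_n$ for every $n$. Splitting the level set along $E_n$ then gives
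\[
\nu_n^+(A_{n,\epsilon})\le\frac{Q_n(\tau_n)}{(1-\delta)\sqrt{n\bar I}}
+\sigma(\{F=\tau_n\}\cap E_n).
\]
By \eqref{eq:ratio}, for almost every sufficiently small $\epsilon$,
\[
\limsup_{n\to\infty}\frac{\nu_n^+(A_{n,\epsilon})}{\nu_n(A_{n,\epsilon})\sqrt n}
\le\frac{\beta(\bar I-s\epsilon)}{(2\beta-1)(1-\delta)\sqrt{\bar I}}.
\]
Let $\mathcal N$ be the union of the exceptional null sets for
$\delta=1/2,1/3,\dots$. As $\epsilon\to0$ outside $\mathcal N$, and then
$\delta\to0$, the right side tends to $\sqrt{\bar I}=\Lambda(\alpha)$.\qed

\end{document}
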